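\documentclass[11pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\innerp}[1]{\langle {#1} \rangle}

\title[The optimal PCM quantization error]{The optimal PCM quantization error of unit-norm frames for Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{center}
\parbox{11cm}{{\it Abstract}\quad
We determine, without the White Noise Hypothesis, the least mean square error of the PCM scheme with linear reconstruction for a standard Gaussian signal in $\R^d$. The results are asymptotically exact as the step $\delta$ tends to $0$, uniformly in the number $N$ of frame vectors. In high dimension, the least error over all unit-norm frames and all their duals is the white noise value $d^2\delta^2/(12N)$ plus the limiting error of equidistributed frames, with a relative error exponentially small in $\min\{d,\delta^{-2}\}$. In fixed dimension, the least error over unit-norm tight frames with the canonical dual is asymptotic to the white noise value times the ground state energy of a particle system in $\R^{d-1}$ whose density is proportional to $N\delta^{d-1}$. For $d=2,9,25$ this energy is an explicit sum over $\Z$, $E_8$ or the Leech lattice, and one sequence of tight frames is asymptotically optimal for all odd scalar quantizers at once.}
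\end{center}
\begin{center}
\vspace{0.2cm}
\parbox{11cm}{{\it Key words and phrases}\quad Unit-norm tight frames; PCM quantization error; White Noise Hypothesis; Welch bounds; Universal optimality}
\end{center}
\vspace{0.2cm}
\begin{center}
\parbox{11cm}{{\it AMS Subject Classification}\quad 42C15; 94A29; 52C17}
\end{center}

\section{Introduction}

A common way to digitize a signal $x\in\R^d$, $d\geq2$, is to expand it over a redundant system and to round the coefficients. A {\em unit-norm frame} is a family $\F=\{e_j\}_{j=1}^N$ of unit vectors, not necessarily distinct, which spans $\R^d$. A family $\G=\{f_j\}_{j=1}^N$ is a {\em dual} of $\F$ if
$$
x=\sum_{j=1}^N\innerp{x,e_j}f_j\qquad\text{for all }x\in\R^d.
$$
The frame is {\em tight} if $f_j=\frac dNe_j$ defines a dual, which is then called canonical. The Pulse Code Modulation (PCM) scheme with step $\delta>0$ applies
$$
Q_\delta(t):=\delta\left\lfloor\frac t\delta+\frac12\right\rfloor
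$$
to each coefficient. Linear reconstruction then has the error
$$
E_\delta(x,\F,\G):=\Big\|x-\sum_{j=1}^NQ_\delta(\innerp{x,e_j})f_j\Big\|.
$$
We omit $\G$ from the notation when $\F$ is tight and $\G$ is canonical.

The {\em White Noise Hypothesis} (WNH) treats the rounding errors as independent and uniform on $(-\delta/2,\delta/2)$. It assigns to every unit-norm tight frame the mean square error
$$
W:=\frac{d^2\delta^2}{12N};
$$
see \cite{GVT,GKK}. This prediction has been justified, under suitable conditions, when the frame is fixed and $\delta\to0$ \cite{JWW,BW}. It fails when $\delta$ is fixed and $N\to\infty$. Let $\nu$ be the uniform probability measure on $\MS^{d-1}$, and put $\Delta_\delta(t):=t-Q_\delta(t)$. In the following theorem the upper bound and the planar case are due to Wang and Xu, and the lower bound for $d>2$ is due to Zhou and Xu.

\begin{theorem}[\cite{WX,ZX}]\label{th:old}
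Let $\F_m$ be asymptotically equidistributed unit-norm tight frames in $\R^d$, and let $x\neq0$. Then $E_\delta(x,\F_m)$ converges to
$$
E_\delta^\infty(x):=d\,\Big\|\int_{\MS^{d-1}}\Delta_\delta(\innerp{x,z})\,z\,d\nu(z)\Big\|\leq C_d\frac{\delta^{(d+1)/2}}{\|x\|^{(d-1)/2}}.
$$
The reverse inequality holds, with another constant, if $\|x\|/\delta$ is large and its fractional part lies in a suitable interval.
\end{theorem}

Wang and Xu also conjectured that no unit-norm tight frame improves on the order $\delta^{(d+1)/2}$, so that equidistributed frames are optimal in this sense. These results concern the two ends of a single problem: {\em given $N$ and $\delta$, how small can the PCM error be, and which frames achieve it?} We solve this problem asymptotically, in mean square, for Gaussian signals.

From now on $x$ is a standard Gaussian vector in $\R^d$; other variances are obtained by rescaling $\delta$. Set
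$$
M(N,\delta):=\inf_{\F}\E\,E_\delta(x,\F)^2,\qquad
M^*(N,\delta):=\inf_{\F,\G}\E\,E_\delta(x,\F,\G)^2 .
$$
The first infimum is over unit-norm tight frames of $N$ vectors. The second is over all unit-norm frames of $N$ vectors and all their duals. We call
$$
B:=\E\,E_\delta^\infty(x)^2
$$
the {\em floor}. Our first theorem holds for all $d$ and $N$, with absolute constants.

\begin{theorem}\label{th:high}
There are absolute constants $C,c>0$ such that the following hold for all $d\geq2$, $N\geq d$ and $0<\delta\leq1$.
\begin{enumerate}
\item[(i)] We have
$$
\max\{(1-Ce^{-c/\delta^2})W,\,B\}\leq M^*(N,\delta)\leq M(N,\delta)\leq(1+Ce^{-c/\delta^2})W+B.
$$
\item[(ii)] Moreover,
$$
M^*(N,\delta)\geq\big(1-Ce^{-c\min\{d,\,\delta^{-2}\}}\big)(W+B).
$$
\end{enumerate}
\end{theorem}

So in high dimension and at fine resolution the least error is asymptotic to $W+B$, however $N$, $d$ and $\delta$ are related. No unit-norm frame and no dual can avoid paying both terms in full.

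In fixed dimension, part (i) leaves a factor of up to $2$, and within this factor the geometry of the frame matters. Put $n:=d-1$, let $V:=\pi^{d/2}/\Gamma(d/2)$ be half the area of $\MS^{d-1}$, and set
$$
\rho:=\frac{N\delta^{n}}{(2\pi)^{n/2}\,V},\qquad
g(u):=\frac6{\pi^2}\sum_{k=1}^\infty\frac{e^{-\pi k^2\|u\|^2}}{k^2}\quad(u\in\R^n).
$$
A {\em periodic configuration} in $\R^n$ is a union of translates $u_1+\Lambda,\ldots,u_m+\Lambda$ of a lattice $\Lambda$, counted with multiplicity. Its density is $m/\operatorname{vol}(\R^n/\Lambda)$. Define the ground state energy
\begin{equation}\label{eq:Phi}
\Phi_d(\rho):=\inf\ \frac1m\sum_{i,j=1}^m\sum_{v\in\Lambda}g(u_i-u_j+v),
\end{equation}
where the infimum is over periodic configurations of density $\rho$. The sum includes the self-interaction $g(0)=1$.

\begin{theorem}\label{th:fixed}
Fix $d\geq2$. As $\delta\to0$, uniformly in $N\geq d$,
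$$
M(N,\delta)=(1+o(1))\,\Phi_d(\rho)\,\frac{d^2\delta^2}{12N}.
$$
With $\beta_d:=\zeta(d+1)/\zeta(2)$, we have $\max\{1,\beta_d\rho\}\leq\Phi_d(\rho)\leq1+\beta_d\rho$ and
\begin{equation}\label{eq:floor}
B=(1+o(1))\,\beta_d\,\rho\,W=(1+o(1))\frac{d^2\zeta(d+1)\Gamma(d/2)}{2^{(d+1)/2}\pi^{d+3/2}}\,\delta^{d+1}.
\end{equation}
\end{theorem}

In particular, $M(N,\delta)\sim W$ if and only if $N\delta^{d-1}\to0$, and $M(N,\delta)\sim B$ if and only if $N\delta^{d-1}\to\infty$. The function $\Phi_d$ determines the optimal sphere packing density of $\R^{d-1}$, so a closed formula for every $d$ is not to be expected. These facts are proved in Remark \ref{re:pack}.

There is a closed formula when $\R^{d-1}$ has a universally optimal lattice in the sense of Cohn and Kumar (see Section 2). Such lattices are $\Z$ \cite{CK}, and $E_8$ and the Leech lattice \cite{CKMRV}. The recent preprint \cite{OA} establishes the same property for the hexagonal lattice, and with that result the next theorem also covers $d=3$.

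By an {\em odd quantizer} we mean any function $Q:\R\to\R$ which is odd almost everywhere and square integrable for the Gaussian measure. Examples are $Q_\delta$, its saturated versions, and all symmetric quantizers with finitely many levels. We write $\MSE_Q(\F,\G)$ and $\MSE_Q(\F)$ for the mean square errors obtained with $Q$ in place of $Q_\delta$.

\begin{theorem}\label{th:lattice}
Suppose that $\R^{d-1}$ has a universally optimal lattice $\Lambda$ of covolume one, as it does for $d=2,9,25$.
\begin{enumerate}
\item[(i)] For all $\rho>0$,
$$
\Phi_d(\rho)=\frac6{\pi^2}\sum_{k=1}^\infty\frac1{k^2}\sum_{v\in\Lambda}\exp\big(-\pi k^2\rho^{-2/(d-1)}\|v\|^2\big).
$$
\item[(ii)] There are unit-norm tight frames $\F_N$ of $N$ vectors, and numbers $\varepsilon_N\to0$, such that
$$
\MSE_Q(\F_N)\leq(1+\varepsilon_N)\MSE_Q(\F)
$$
for every unit-norm tight frame $\F$ of $N$ vectors and every odd quantizer $Q$. Neither $\F_N$ nor $\varepsilon_N$ depends on $Q$.
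\end{enumerate}
\end{theorem}

The frames $\F_N$ are made of patches of $\Lambda$ laid on the sphere. At $\rho=1$ and $d=2,9,25$, part (i) gives $\Phi_d\approx1.05,\ 1.28,\ 1.49$. The value $1+\beta_d$, which a union of randomly rotated orthonormal bases achieves on average, is about $1.73,\ 1.61,\ 1.61$. Theorems \ref{th:fixed} and \ref{th:lattice} concern the canonical dual. For other duals in fixed dimension we prove only the bounds of Theorem \ref{th:high}.

We now describe the earlier work on which the proofs draw. The Hermite expansion writes the error as a positive combination of sums $\sum_{i,j}\innerp{f_i,f_j}\innerp{e_i,e_j}^{2p-1}$. Shevchenko, K\"ogler, Hassani and Mondelli \cite{SKHM} used this reduction for two-layer autoencoders, and found the optimal error for a fixed nonlinearity when $d\to\infty$ with $N/d$ fixed. The lower bound by $W$ in Theorem \ref{th:high}(i) is essentially theirs; see also the Schur product inequalities of Vyb\'iral \cite{Vy} and Khare \cite{Kh}. The lower bound by $B$ is a form of the Welch--Sidelnikov inequality \cite{We,Si}. The new point in part (ii) is Lemma \ref{le:add}, which shows that these two lower bounds add up when $d$ and $p$ are large. Related strengthenings of the Welch bounds, for complex frames, appear in \cite{CGBBP}. Cohn and de Courcy-Ireland \cite{CdCI} proved a Euclidean counterpart for equal weights by linear programming, a method which does not allow the signed vector weights of a general dual. For Theorems \ref{th:fixed} and \ref{th:lattice} we cut the sphere into nearly flat cubes, as is customary for short-range energies (see \cite{HSV}). Here the construction must also give exactly tight frames and control all exponents $p$ together.

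Section 2 collects the facts that we need. Theorem \ref{th:high} is proved in Section 3, and Theorems \ref{th:fixed} and \ref{th:lattice} in Section 4.

\section{Preliminaries}

{\bf Hermite expansion.}
Let $Q$ be an odd quantizer and $\Delta(t):=t-Q(t)$. Let $b_p$, $p\geq1$, be the square of the coefficient of $\Delta$ at the orthonormal Hermite polynomial of degree $2p-1$. If $\xi,\xi'$ are jointly Gaussian standard variables with correlation $t$, Mehler's formula gives
$$
\CC(t):=\E\,\Delta(\xi)\Delta(\xi')=\sum_{p\geq1}b_pt^{2p-1}.
$$
For a dual $\G$, the error vector is $\sum_j\Delta(\innerp{x,e_j})f_j$. Hence
\begin{equation}\label{eq:mse}
\MSE_Q(\F,\G)=\sum_{p\geq1}b_pS_p,\qquad S_p:=\sum_{i,j=1}^N\innerp{f_i,f_j}\innerp{e_i,e_j}^{2p-1}.
\end{equation}
For a tight frame with the canonical dual this reads
\begin{equation}\label{eq:msetight}
\MSE_Q(\F)=d^2\sum_{p\geq1}b_pP_p(\F),\qquad P_p(\F):=\frac1{N^2}\sum_{i,j=1}^N\innerp{e_i,e_j}^{2p}.
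\end{equation}
In the same way, for $Q=Q_\delta$,
\begin{equation}\label{eq:B}
B=d^2\sum_{p\geq1}b_pw_p,\qquad w_p:=\int_{\MS^{d-1}}z_1^{2p}\,d\nu=\frac{\Gamma(d/2)\Gamma(p+1/2)}{\sqrt\pi\,\Gamma(p+d/2)}.
\end{equation}
For fixed $d$, Stirling's formula gives
\begin{equation}\label{eq:gamma}
w_p=\frac{\gamma_p}V\Big(\frac\pi p\Big)^{n/2},\qquad\text{where }\gamma_p\to1\text{ as }p\to\infty.
\end{equation}

{\bf Spherical harmonics.} (see \cite{DX})
Fix $p\geq1$. The index $\ell$ always runs over the integers $0\leq\ell\leq p$ with $\ell\equiv p\pmod2$. The space of symmetric tensors in $(\R^d)^{\otimes p}$ is an orthogonal sum of $O(d)$-invariant subspaces $H_\ell$. Here $H_\ell$ consists of the symmetric tensors $v$ for which $z\mapsto\innerp{v,z^{\otimes p}}$ is a spherical harmonic of degree $\ell$. Let $\Pi_\ell$ be the orthogonal projection of $(\R^d)^{\otimes p}$ onto $H_\ell$, and let $D_\ell:=\dim H_\ell$. For $d\geq3$,
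\begin{equation}\label{eq:dim}
D_\ell=\binom{\ell+d-2}{d-2}+\binom{\ell+d-3}{d-2}=\frac{(2\ell+d-2)(\ell+d-3)!}{\ell!\,(d-2)!}.
\end{equation}
Let $G_\ell$ be the Gegenbauer polynomial of $\MS^{d-1}$ with $G_\ell(1)=1$, so that $\int G_\ell(z_1)^2d\nu=1/D_\ell$. Rodrigues' formula gives the classical expansion
\begin{equation}\label{eq:lambda}
t^p=\sum_\ell\lambda_\ell G_\ell(t),\qquad
\lambda_\ell=D_\ell\,\frac{p!\,\Gamma(d/2)}{2^p\,\big(\frac{p-\ell}2\big)!\;\Gamma\big(\frac{p+\ell+d}2\big)}.
\end{equation}
For unit vectors $e,z$, comparing components of degree $\ell$ in $z$ shows that $\innerp{\Pi_\ell e^{\otimes p},z^{\otimes p}}=\lambda_\ell G_\ell(\innerp{e,z})$. In particular $\|\Pi_\ell e^{\otimes p}\|^2=\lambda_\ell$. Set
$$
\sigma_\ell:=\frac{\lambda_\ell^2}{D_\ell\,w_p}.
$$
Taking $t=1$ in \eqref{eq:lambda}, and using Parseval's identity, we get $\sum_\ell\lambda_\ell=\sum_\ell\sigma_\ell=1$.

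{\bf Theta functions.}
For a periodic configuration $X=\bigcup_{i=1}^m(u_i+\Lambda)$ of density one in $\R^n$ and $s>0$, put
$$
\theta_X(s):=\frac1m\sum_{i,j=1}^m\sum_{v\in\Lambda}e^{-s\|u_i-u_j+v\|^2},\qquad
\psi_X(s):=\Big(\frac s\pi\Big)^{n/2}\theta_X(s).
$$
Clearly $\theta_X$ is nonincreasing and $\theta_X\geq1$. Poisson summation over the dual lattice $\Lambda^*$ gives
$$
\psi_X(s)=\sum_{\xi\in\Lambda^*}\Big|\frac1m\sum_{j=1}^me^{2\pi i\innerp{\xi,u_j}}\Big|^2e^{-\pi^2\|\xi\|^2/s}.
$$
So $\psi_X$ is nondecreasing, $\psi_X\geq1$, and $\psi_X(s)\to1$ as $s\to0$. The two monotonicity properties yield an estimate which is uniform in $X$:
\begin{equation}\label{eq:scale}
\theta_X(\kappa s)\leq\theta_X(s)\leq\kappa^{n/2}\theta_X(\kappa s),\qquad\kappa\geq1.
\end{equation}
With $\mu_k:=6/(\pi^2k^2)$, rescaling \eqref{eq:Phi} to density one gives
\begin{equation}\label{eq:Phi2}
\Phi_d(\rho)=\inf_X\sum_{k\geq1}\mu_k\theta_X(k^2s),\qquad s=\pi\rho^{-2/n}.
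\end{equation}

A lattice $\Lambda$ of covolume one is {\em universally optimal} if it minimizes, among configurations of density one, the energy for every completely monotonic function of the squared distance. We use only the consequence
\begin{equation}\label{eq:univ}
\theta_X(s)\geq\theta_\Lambda(s)\quad\text{for all $s>0$ and all periodic $X$ of density one.}
\end{equation}
Configurations with multiple points are covered by continuity.

\begin{theorem}[{\cite[Section 9]{CK}, \cite[Theorem 1.4]{CKMRV}}]
The lattices $\Z\subset\R$ and $E_8\subset\R^8$, and the Leech lattice in $\R^{24}$, are universally optimal.
\end{theorem}

\section{Proof of Theorem \ref{th:high}}

All constants in this section are absolute. We need four lemmas. The first locates the Hermite weights $b_p$ of the PCM quantizer.

\begin{lemma}\label{le:weights}
Let $Q=Q_\delta$ with $0<\delta\leq1$, and put $a:=2\pi^2/\delta^2$. Then
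\begin{equation}\label{eq:weights}
\sum_{p\geq1}b_p=\frac{\delta^2}{12}\big(1+O(e^{-a})\big),\qquad
\sum_{p\geq1}2^{-p}b_p+\sum_{p\leq a/2}b_p=O(\delta^2e^{-a/5}).
\end{equation}
Let $\mu^\delta$ be the probability measure which gives the point $p/a$ a mass proportional to $b_p$. As $\delta\to0$, it converges weakly to the measure $\mu$ with mass $\mu_k$ at $k^2$, $k\geq1$.
\end{lemma}

\begin{proof}
The Fourier series
$$
\Delta_\delta(u)=\frac\delta\pi\sum_{k\geq1}\frac{(-1)^{k+1}}k\sin\frac{2\pi ku}\delta
$$
converges boundedly almost everywhere. The formula for the Gaussian characteristic function therefore gives
$$
\CC(t)=\frac{\delta^2}{2\pi^2}\sum_{k,l\geq1}\frac{(-1)^{k+l}}{kl}\Big(e^{-a(k^2+l^2-2klt)}-e^{-a(k^2+l^2+2klt)}\Big).
$$
Let $0\leq t\leq1$. The second exponentials contribute $O(e^{-a})$ to the sum. So do the first exponentials with $k\neq l$, because
$$
\sum_{k\neq l}\frac{e^{-a(k-l)^2}}{kl}\leq2\zeta(2)\sum_{m\geq1}e^{-am^2}.
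$$
Thus
\begin{equation}\label{eq:kernel}
\CC(t)=\frac{\delta^2}{12}\Big(\sum_{k\geq1}\mu_ke^{-2ak^2(1-t)}+O(e^{-a})\Big),\qquad0\leq t\leq1.
\end{equation}
The choice $t=1$ gives the first part of \eqref{eq:weights}. The choice $t=2^{-1/2}$ gives $\sum_p2^{-p}b_p=O(\delta^2e^{-(2-\sqrt2)a})$. The second part follows, since $\sum_{p\leq a/2}b_p\leq2^{a/2}\sum_p2^{-p}b_p$ and $2-\sqrt2-\frac12\log2>\frac15$.

Finally, the Laplace transform of $\mu^\delta$ at $u>0$ equals $t\,\CC(t)/\CC(1)$ with $t=e^{-u/(2a)}$. By \eqref{eq:kernel} it tends to $\sum_k\mu_ke^{-k^2u}$. The continuity theorem for Laplace transforms completes the proof.
\end{proof}

The next lemma says that the probability vectors $(\lambda_\ell)$ and $(\sigma_\ell)$ are concentrated on different ranges of degrees.

\begin{lemma}\label{le:sep}
There is $c>0$ with the following property. If $k:=\min\{d,p\}\geq400$, then for some $L$,
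$$
\sum_{\ell\leq L}\lambda_\ell\leq e^{-ck},\qquad\sum_{\ell>L}\sigma_\ell\leq e^{-ck}.
$$
\end{lemma}

\begin{proof}
For $\ell\leq p-2$, formula \eqref{eq:lambda} gives
\begin{equation}\label{eq:ratios}
\frac{\lambda_{\ell+2}}{\lambda_\ell}=\frac{D_{\ell+2}}{D_\ell}\cdot\frac{p-\ell}{p+\ell+d},\qquad
\frac{\sigma_{\ell+2}}{\sigma_\ell}=\frac{D_{\ell+2}}{D_\ell}\Big(\frac{p-\ell}{p+\ell+d}\Big)^2.
\end{equation}
By the second expression in \eqref{eq:dim},
$$
\frac{D_{\ell+2}}{D_\ell}=\frac{2\ell+d+2}{2\ell+d-2}\cdot\frac{\ell+d-2}{\ell+1}\cdot\frac{\ell+d-1}{\ell+2},
$$
which decreases in $\ell$. Also $(p-\ell-2)/(p-\ell)\leq e^{-2/p}$. Hence
\begin{equation}\label{eq:concave}
\text{the logarithm of each ratio in \eqref{eq:ratios} drops by at least $2/p$ when $\ell$ grows by $2$.}
\end{equation}
Treating the two binomial coefficients in \eqref{eq:dim} separately, we find
$$
\Big(\frac{\ell+d}{\ell+2}\Big)^2\leq\frac{D_{\ell+2}}{D_\ell}\leq\Big(\frac{\ell+d}{\ell}\Big)^2,
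$$
where the upper bound is used only for $\ell>0$. The upper bound shows that
\begin{equation}\label{eq:sigmadown}
\sigma_{\ell+2}\leq\sigma_\ell\qquad\text{if }2\ell(\ell+d)\geq dp.
\end{equation}
The lower bound shows that $\lambda_{\ell+2}\geq\lambda_\ell$ provided that
$$
p(d-2)(2\ell+d+2)\geq(\ell+d)\big(\ell(\ell+d)+(\ell+2)^2\big).
$$
The right side is at most $(\ell+d)(\ell+2)(2\ell+d+2)$. Therefore
\begin{equation}\label{eq:lambdaup}
\lambda_{\ell+2}\geq\lambda_\ell\qquad\text{if }(\ell+2)(\ell+d)\leq p(d-2).
\end{equation}

Define $y>0$ by $2y(y+d)=dp$. Then $y\leq p/2$. If $y\leq d$ we have $y\geq p/4$, and if $y>d$ we have $y^2\geq dp/4$. In both cases $y\geq100$ and $y^2/p\geq k/16$. Now \eqref{eq:sigmadown} applies for $\ell\geq y$. Moreover \eqref{eq:lambdaup} applies for $\ell+2\leq4y/3$, since then
$$
(\ell+2)(\ell+d)\leq\tfrac{16}9y(y+d)=\tfrac89dp\leq p(d-2).
$$
Using \eqref{eq:concave} and $y/12-4\geq y/24$, we conclude that
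$$
\frac{\lambda_{\ell+2}}{\lambda_\ell}\geq e^{y/(24p)}\quad\text{for }\ell\leq\frac{5y}4,\qquad
\frac{\sigma_{\ell+2}}{\sigma_\ell}\leq e^{-y/(24p)}\quad\text{for }\frac{13y}{12}\leq\ell\leq p-2.
$$
Take $L:=7y/6$, $m:=\lfloor y/24\rfloor$ and $q:=e^{-my/(24p)}$. Multiplying $m$ consecutive ratios gives $\lambda_\ell\leq q\lambda_{\ell+2m}$ for $\ell\leq L$, and $\sigma_\ell\leq q\sigma_{\ell-2m}$ for $\ell>L$. So both sums in the statement are at most $q$. Since $m\geq y/48$ and $y^2/p\geq k/16$, we have $q\leq e^{-ck}$.
\end{proof}

\begin{lemma}\label{le:add}
Let $e_1,\ldots,e_N\in\MS^{d-1}$ and $f_1,\ldots,f_N\in\R^d$ satisfy $\sum_j\innerp{f_j,e_j}=d$. For every $p\geq1$, the sum $S_p$ in \eqref{eq:mse} satisfies
\begin{align}
S_p&\geq d^2\max\Big\{\frac1N,\,w_p\Big\},\label{eq:max}\\
S_p&\geq d^2\big(1-Ce^{-c\min\{d,p\}}\big)\Big(\frac1N+w_p\Big).\label{eq:add}
\end{align}
\end{lemma}

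\begin{proof}
Consider the operator
$$
T:=\sum_{j=1}^N\big(f_j\otimes e_j^{\otimes(p-1)}\big)\big(e_j^{\otimes p}\big)^{\top}
$$
on $(\R^d)^{\otimes p}$. It has rank at most $N$, trace $d$, and squared Hilbert--Schmidt norm $\|T\|^2=S_p$.

For a unit vector $e$, the linear form $f\mapsto\innerp{f\otimes e^{\otimes(p-1)},\Pi_\ell e^{\otimes p}}$ is invariant under the orthogonal maps which fix $e$. Its value at $f=e$ is $\lambda_\ell$, so it equals $\lambda_\ell\innerp{f,e}$. It follows that
$$
\tr(\Pi_\ell T\Pi_\ell)=d\lambda_\ell.
$$
Given $L$, put $\Pi':=I-\sum_{\ell\leq L}\Pi_\ell$. We discard the off-diagonal blocks of $T$ and apply $(\tr A)^2\leq\operatorname{rank}(A)\|A\|^2$ to each diagonal block $A$. The rank is at most $D_\ell$ for $\Pi_\ell T\Pi_\ell$, and at most $N$ for $\Pi'T\Pi'$. We obtain
$$
S_p\geq\sum_{\ell\leq L}\|\Pi_\ell T\Pi_\ell\|^2+\|\Pi'T\Pi'\|^2
\geq d^2w_p\sum_{\ell\leq L}\sigma_\ell+\frac{d^2}N\Big(1-\sum_{\ell\leq L}\lambda_\ell\Big)^2.
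$$
The choices $L=-1$ and $L=p$ give \eqref{eq:max}. If $\min\{d,p\}\geq400$, the number $L$ of Lemma \ref{le:sep} gives \eqref{eq:add} with $C=2$. Enlarging $C$ makes \eqref{eq:add} trivial in the remaining cases.
\end{proof}

For the upper bound we use the well-known harmonic frames.

\begin{lemma}\label{le:harm}
For every $N\geq d$ there is a unit-norm tight frame $\{e_j\}_{j=1}^N$ in $\R^d$. If $N<2d$, it can be chosen so that $\sum_j\innerp{e_i,e_j}^{2p}\leq1+2^{1-p}$ for all $i$ and all $p\geq1$.
\end{lemma}

\begin{proof}
Consider the $N\times N$ matrix with $(j,k)$ entry
$$
\frac1d\sum_{m=0}^{d-1}\exp\Big(\frac{2\pi i}N\Big(m-\frac{d-1}2\Big)(j-k)\Big).
$$
It is real, has unit diagonal, and is $N/d$ times an orthogonal projection of rank $d$. So it is the Gram matrix of a unit-norm tight frame in $\R^d$. Let $N<2d$. Summing the geometric series shows that the off-diagonal entries have modulus at most $1/(d\sin\frac\pi{2d})\leq2^{-1/2}$. Tightness gives $\sum_{j\neq i}\innerp{e_i,e_j}^2=N/d-1\leq1$, and the claim follows.
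\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}]
Let $\G$ be a dual of the unit-norm frame $\F$. Taking traces gives $\sum_j\innerp{f_j,e_j}=d$, so Lemma \ref{le:add} applies. The lower bound in (i) follows from \eqref{eq:mse}, \eqref{eq:B}, \eqref{eq:weights} and \eqref{eq:max}.

For (ii), put $\varepsilon:=Ce^{-c\min\{d,a/2\}}$ with the constants of \eqref{eq:add}. We may assume $\varepsilon<1$. We use \eqref{eq:add} for $p>a/2$, and $S_p\geq d^2w_p$ for the other $p$. This gives
$$
\MSE_{Q_\delta}(\F,\G)\geq(1-\varepsilon)\Big(B+\frac{d^2}N\sum_{p>a/2}b_p\Big)
=(1-\varepsilon)\Big(B+\big(1+O(e^{-a/5})\big)W\Big),
$$
by \eqref{eq:weights}. This proves (ii).

It remains to bound $M(N,\delta)$ from above. Write $N$ as a sum of integers in $[d,2d)$. For each summand take the frame of Lemma \ref{le:harm}, and apply independent Haar distributed rotations to these frames. Their union $\F$ is a unit-norm tight frame. If $e_i$ and $e_j$ come from different parts, the mean of $\innerp{e_i,e_j}^{2p}$ is $w_p$. So the mean of $P_p(\F)$ is at most $(1+2^{1-p})/N+w_p$. By \eqref{eq:msetight} and \eqref{eq:weights},
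$$
M(N,\delta)\leq\frac{d^2}N\sum_{p\geq1}(1+2^{1-p})b_p+B=\big(1+O(e^{-a/5})\big)W+B.\qedhere
$$
\end{proof}

\section{Proofs of Theorems \ref{th:fixed} and \ref{th:lattice}}

In this section $d=n+1$ is fixed, and implied constants may depend on $d$. We put
$$
h:=(V/N)^{1/n},
$$
which is the natural spacing of $N$ lines in $\R^d$. By \eqref{eq:gamma}, every periodic $X$ of density one satisfies
\begin{equation}\label{eq:convert}
w_p\,\psi_X(ph^2)=\frac{\gamma_p}N\,\theta_X(ph^2).
\end{equation}
We first build nearly flat charts which are compatible with tightness.

\begin{lemma}\label{le:charts}
For every small $\eta>0$ there are a cube $K=[0,r]^n$ and smooth embeddings $\varphi_1,\ldots,\varphi_A:K\to\MS^{d-1}$ with the following properties.
\begin{enumerate}
\item[(a)] The $2A$ sets $\pm\varphi_\alpha(K)$ are disjoint, and their union has $\nu$-measure at least $1-\eta$.
\item[(b)] For all $u,v\in K$ and all $\alpha$,
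$$
e^{-(1+\eta)\|u-v\|^2}\leq\innerp{\varphi_\alpha(u),\varphi_\alpha(v)}^2\leq e^{-(1-\eta)\|u-v\|^2}.
$$
\item[(c)] For each $u\in K$, the family $\{\varphi_\alpha(u)\}_{\alpha=1}^A$ is a unit-norm tight frame.
\item[(d)] The Jacobians of the $\varphi_\alpha$ are $1+O(\eta)$, and $Ar^n=(1+O(\eta))V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega:=\{z\in\MS^{d-1}:z_1>\cdots>z_d>0\}$. By Vitali's covering theorem, finitely many disjoint open caps in $\Omega$, with radii as small as we please, cover all but a fraction $\eta/2$ of $\Omega$. Parametrize each cap by a Euclidean ball, using the exponential map at its center. This map distorts distances by a factor which tends to $1$ as the radius tends to $0$, and $-\log\cos^2t=t^2+O(t^4)$. So the inequalities in (b) hold on each ball when the caps are small enough.

Next choose $r$ so small that finitely many disjoint closed cubes of side $r$ almost fill each ball. Restricting to these cubes, we get embeddings $\varphi$ of $K$ whose images are disjoint and cover all but a fraction $\eta$ of $\Omega$.

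Choose one matrix $U$ from each pair $\{U,-U\}$ of signed permutation matrices, and let the $\varphi_\alpha$ be all the maps $U\varphi$. The sets $\pm U\Omega$ are disjoint and cover the sphere up to a null set, so (a) and (b) hold. For every $z$, the matrix $\sum_U(Uz)(Uz)^\top$ commutes with all signed permutations, and hence is a multiple of the identity. This gives (c). Letting $v\to u$ in (b) gives the estimate of the Jacobians, and the rest of (d) then follows from (a).
\end{proof}

The next two lemmas pass from frames to periodic configurations and back.

\begin{lemma}\label{le:lower}
There are numbers $\varepsilon_N\to0$ with the following property. For every family $\F$ of $N$ unit vectors there is a periodic configuration $X$ of density one such that
$$
NP_p(\F)\geq(1-\varepsilon_N)\,\theta_X(ph^2)\qquad\text{for all }p\geq1/h.
$$
\end{lemma}

\begin{proof}
Fix a small $\eta$ and the charts of Lemma \ref{le:charts}. It suffices to obtain the factor $1-O(\eta)$ for all $N\geq N_0(d,\eta)$. The quantity $P_p(\F)$ is unchanged by rotations and by changes of sign of the vectors. Averaging over rotations and using (a), we may assume that $N'\geq(1-\eta)N$ of the vectors lie in $\bigcup_\alpha\varphi_\alpha(K)$. Let $Y_\alpha\subset K$ be the multiset of their preimages under $\varphi_\alpha$. By (b),
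\begin{equation}\label{eq:inside}
N^2P_p(\F)\geq\sum_{\alpha=1}^A\sum_{u,v\in Y_\alpha}e^{-(1+\eta)p\|u-v\|^2}.
\end{equation}

Put $r':=(1+\eta)r$. For $m=(m_1,\ldots,m_n)\in\Z^n$, place the multiset $r'm+Y_\alpha$ in the cube $r'm+K$, where $\alpha\equiv m_1\pmod A$. The result is a periodic configuration $Y$ with $N'$ points in each period. Its volume per point is $h_1^n:=A(r')^n/N'$, and (d) shows that $h_1=(1+O(\eta))h$. The configuration $X:=h_1^{-1}Y$ has density one.

Cubes with indices $m$ and $m'$ are at distance at least $\eta r\|m-m'\|$, and each contains at most $N$ points. So for $p\geq1/h$, the interaction of one point of $Y$ with all points in other cubes is at most
$$
N\sum_{m\in\Z^n\setminus\{0\}}e^{-\eta^2r^2\|m\|^2/h}.
$$
Since $N=Vh^{-n}$, this is at most $\eta$ for large $N$. Together with \eqref{eq:inside} we get
$$
\theta_X\big((1+\eta)ph_1^2\big)\leq\frac{N^2}{N'}P_p(\F)+\eta\leq(1+O(\eta))\,NP_p(\F),
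$$
where we used $NP_p(\F)\geq1$. By \eqref{eq:scale}, the left side is at least $(1-O(\eta))\theta_X(ph^2)$.
\end{proof}

\begin{lemma}\label{le:upper}
Let $X$ be a periodic configuration of density one. There are unit-norm tight frames $\F_N$ of $N$ vectors, and numbers $\varepsilon_N\to0$, such that
$$
P_p(\F_N)\leq(1+\varepsilon_N)\,w_p\,\psi_X(ph^2)\qquad\text{for all }p\geq1.
$$
\end{lemma}

\begin{proof}
Again fix a small $\eta$ and the charts of Lemma \ref{le:charts}. We shall obtain the factor $1+O(\eta)$ for all $N\geq N_0(X,\eta)$. The lemma then follows by letting $\eta$ tend to $0$ slowly as $N$ grows.

Write $X=\bigcup_{i=1}^m(u_i+\Lambda)$. Define $h_1$ by $Ar^n=(1+\eta)Nh_1^n$, so that $h_1=(1+O(\eta))h$. Let $Y$ be the union of those clusters $\{h_1(u_i+v)\}_{i=1}^m$, $v\in\Lambda$, which lie entirely in $K$. As $N\to\infty$, the counting measure of $Y$, multiplied by $h_1^n$, converges weakly to Lebesgue measure on $K$. Set
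$$
\F':=\{\varphi_\alpha(u):u\in Y,\ 1\leq\alpha\leq A\},\qquad
\Sigma_p:=\sum_{e,e'\in\F'}\innerp{e,e'}^{2p}.
$$
For large $N$ we have $N\leq\#\F'\leq(1+2\eta)N$.

We first adjust the number of vectors. By (c), $\F'$ is a union of tight frames of $A$ vectors each. Delete some of these frames so that the number $N'$ of remaining vectors satisfies $d\leq N-N'<d+A$. Then add a unit-norm tight frame of $N-N'$ vectors, given by Lemma \ref{le:harm}. We obtain a unit-norm tight frame $\F_N$ of exactly $N$ vectors. Deleting vectors decreases $\Sigma_p$, because all its terms are nonnegative. Also $\sum_{e,e'}\innerp{e,e'}^{2p}=\|\sum_ee^{\otimes2p}\|^2$ for any finite family. The triangle inequality and the bound $\Sigma_p\geq N$ thus give, for large $N$ and all $p$,
$$
N^2P_p(\F_N)\leq\big(\Sigma_p^{1/2}+d+A\big)^2\leq(1+\eta)\Sigma_p.
$$
It remains to prove that
\begin{equation}\label{eq:goal}
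N^{-2}\Sigma_p\leq(1+O(\eta))\,w_p\,\psi_X(ph^2)\qquad\text{for all }p\geq1.
\end{equation}

By (a) and compactness, there is $t_0<1$, independent of $N$, such that $|\innerp{e,e'}|\leq t_0$ for vectors in different charts. Since $Y$ consists of whole clusters, (b) shows that the pairs within one chart contribute at most $\#Y\cdot\theta_X((1-\eta)ph_1^2)$ to $\Sigma_p$. Using \eqref{eq:scale}, we find
$$
N^{-2}\Sigma_p\leq\frac{1+O(\eta)}N\,\theta_X(ph^2)+4t_0^{2p}.
$$
By \eqref{eq:gamma} there is $p_0$, independent of $N$, such that $\gamma_p\geq1-\eta$ and $4t_0^{2p}\leq\eta w_p$ for $p\geq p_0$. For these $p$, \eqref{eq:goal} follows from \eqref{eq:convert} and $\psi_X\geq1$.

Finally, let $p<p_0$. The counting measure of $\F'$, divided by $N$, converges weakly to a measure on $\bigcup_\alpha\varphi_\alpha(K)$. By (d), its density with respect to surface area is at most $(1+O(\eta))/V$. By (a), the average of this measure and its image under $z\mapsto-z$ is at most $(1+O(\eta))\nu$. The kernel $\innerp{e,e'}^{2p}$ is continuous, nonnegative, and even in each variable. Hence
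$$
\limsup_{N\to\infty}N^{-2}\Sigma_p\leq(1+O(\eta))w_p.
$$
As $\psi_X\geq1$, this proves \eqref{eq:goal} for the finitely many $p<p_0$ and all large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
We keep the notation of Lemma \ref{le:weights}, and note that the parameter in \eqref{eq:Phi2} is $s=\pi\rho^{-2/n}=ah^2$.

We begin with the bounds on $\Phi_d$. Since $\theta_X\geq1$ and $\psi_X\geq1$, we have $\theta_X(k^2s)\geq\max\{1,\rho k^{-n}\}$. Also $\sum_k\mu_kk^{-n}=\beta_d$. So
\begin{equation}\label{eq:Philow}
\Phi_d(\rho)\geq\sum_{k\geq1}\mu_k\max\{1,\rho k^{-n}\}\geq\max\{1,\beta_d\rho\}.
\end{equation}
For the upper bound, take $\Lambda=(m/\rho)^{1/n}\Z^n$ in \eqref{eq:Phi}, and choose the $u_i$ independently and uniformly in a fundamental cube. As $\int g=\beta_d$, the mean energy is $\sum_{v\in\Lambda}g(v)+(1-1/m)\beta_d\rho$. Letting $m\to\infty$ gives $\Phi_d(\rho)\leq1+\beta_d\rho$.

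Next we prove \eqref{eq:floor}. By \eqref{eq:weights}, the terms $p\leq a/2$ in \eqref{eq:B} contribute $O(\delta^2e^{-a/5})=o(\delta^{d+1})$. By \eqref{eq:gamma}, the other terms sum to
$$
(1+o(1))\frac{d^2\delta^2}{12V}\Big(\frac\pi a\Big)^{n/2}\int_{v>1/2}v^{-n/2}\,d\mu^\delta(v).
$$
The integral tends to $\beta_d$ by Lemma \ref{le:weights}. Since $\rho=NV^{-1}(\pi/a)^{n/2}$, we obtain \eqref{eq:floor}.

For the main assertion, it suffices to treat sequences $(N,\delta)$ with $\delta\to0$ along which $\rho$ has a limit $\rho_0\in[0,\infty]$. By Theorem \ref{th:high}(i) and \eqref{eq:floor},
$$
(1-o(1))\max\{1,\beta_d\rho\}\leq M(N,\delta)/W\leq(1+o(1))(1+\beta_d\rho).
$$
The function $\Phi_d$ satisfies the same bounds. If $\rho_0$ is $0$ or $\infty$, the ratio of the two bounds tends to $1$, and we are done.

Assume now that $0<\rho_0<\infty$. Then $s\to s_0\in(0,\infty)$ and $N\asymp a^{n/2}\to\infty$. By \eqref{eq:scale} we have $\theta_X(vs)=(1+o(1))\theta_X(vs_0)$, uniformly in $X$ and $v>0$. In particular $\Phi_d(\rho)\to\Phi_d(\rho_0)$. Since $P_p\leq1$ and $Ne^{-a/5}\to0$, formulas \eqref{eq:msetight} and \eqref{eq:weights} give
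\begin{equation}\label{eq:mix}
\frac{\MSE_{Q_\delta}(\F)}W=(1+o(1))\int_{v>1/2}NP_{av}(\F)\,d\mu^\delta(v)+o(1),
\end{equation}
uniformly over unit-norm tight frames $\F$.

Fix a periodic $X$ of density one, and take the frames of Lemma \ref{le:upper}. By \eqref{eq:convert}, the integrand in \eqref{eq:mix} is at most $(1+o(1))\theta_X(vs_0)$. The function $\theta_X(vs_0)$ is bounded and continuous for $v\geq1/2$. Lemma \ref{le:weights} therefore gives
$$
\limsup M(N,\delta)/W\leq\sum_{k\geq1}\mu_k\theta_X(k^2s_0).
$$
Taking the infimum over $X$, we see that this upper limit is at most $\Phi_d(\rho_0)$.

Conversely, let $\F$ be any unit-norm tight frame of $N$ vectors, and let $X$ be given by Lemma \ref{le:lower}. Eventually $a/2\geq1/h$, so the integrand in \eqref{eq:mix} is at least $(1-o(1))\theta_X(vs_0)$. Here $X$ varies with $\F$, so we need a uniform estimate. Fix an integer $J$, and take $\eta<1/2$ so small that the open intervals $((1-\eta)k^2,(1+\eta)k^2)$, $k\leq J$, are disjoint. The $k$th interval has $\mu^\delta$-measure at least $(1-o(1))\mu_k$. By \eqref{eq:scale},
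\begin{align*}
\int_{v>1/2}\theta_X(vs_0)\,d\mu^\delta(v)
&\geq\frac{1-o(1)}{(1+\eta)^{n/2}}\sum_{k\leq J}\mu_k\theta_X(k^2s_0)\\
&\geq\frac{1-o(1)}{(1+\eta)^{n/2}}\Big(\sum_{k\leq J}\mu_k\Big)\Phi_d(\rho_0),
\end{align*}
uniformly in $X$. The last step holds because $\theta_X(k^2s_0)$ is nonincreasing in $k$, so that its weighted mean over $k\leq J$ is at least its weighted mean over all $k$. Letting $\eta\to0$ and then $J\to\infty$, we obtain $\liminf M(N,\delta)/W\geq\Phi_d(\rho_0)$.
\end{proof}

\begin{remark}\label{re:pack}
Let $\omega_n$ be the supremum of the minimal distances of periodic configurations of density one in $\R^n$. The optimal sphere packing density of $\R^n$ is the volume of a ball of diameter $\omega_n$. We claim that
\begin{equation}\label{eq:pack}
\lim_{\rho\to0}\rho^{2/n}\log\big(\Phi_d(\rho)-1\big)=-\pi\omega_n^2.
\end{equation}
This is the usual passage from energy to packing (compare \cite{CdCI}). Let $\omega>\omega_n$. In any $X$ of density one, the points which have no other point within distance $\omega$ have density at most $(\omega_n/\omega)^n$. Hence
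$$
\Phi_d(\rho)-1\geq\mu_1\big(1-(\omega_n/\omega)^n\big)e^{-s\omega^2}>0.
$$
On the other hand, if $X$ has minimal distance $\omega'$, then $\Phi_d(\rho)-1\leq\theta_X(s)-1\leq\theta_X(1)e^{-(s-1)(\omega')^2}$ for $s\geq1$. These two bounds give \eqref{eq:pack}.

We have just seen that $\Phi_d(\rho)>1$, and \eqref{eq:Philow} shows that $\Phi_d(\rho)>\beta_d\rho$. By \eqref{eq:scale}, $\Phi_d(\rho)$ is nondecreasing and $\Phi_d(\rho)/\rho$ is nonincreasing. Theorem \ref{th:fixed} now shows that, as $\delta\to0$, we have $M(N,\delta)\sim W$ exactly when $\rho\to0$, and $M(N,\delta)\sim B$ exactly when $\rho\to\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:lattice}]
Part (i) follows from \eqref{eq:Phi2} and \eqref{eq:univ}. For (ii), we claim that as $N\to\infty$,
\begin{equation}\label{eq:allp}
P_p(\F)\geq(1-o(1))\,w_p\,\psi_\Lambda(ph^2),
\end{equation}
uniformly over all $p\geq1$ and all unit-norm tight frames $\F$ of $N$ vectors. For $p\geq1/h$ this follows from Lemma \ref{le:lower}, \eqref{eq:univ} and \eqref{eq:convert}. For $p<1/h$ we have $P_p(\F)\geq w_p$ by \eqref{eq:max}, while $\psi_\Lambda(ph^2)\leq\psi_\Lambda(h)\to1$. This proves \eqref{eq:allp}.

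Let $\F_N$ be the frames of Lemma \ref{le:upper} for $X=\Lambda$. By \eqref{eq:allp} there are $\varepsilon_N\to0$ such that $P_p(\F_N)\leq(1+\varepsilon_N)P_p(\F)$ for all $p$ and all such $\F$. No quantizer has entered the construction. Given an odd quantizer $Q$, we multiply by $d^2b_p\geq0$ and sum over $p$. By \eqref{eq:msetight}, this proves (ii).
\end{proof}

\end{document}
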